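# Sharp collapse thresholds and efficient shrinkage in pathway-based Bayesian factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathway-based factor models split the loadings into a component spanned by known gene sets and a residual component, and learn a prior variance for each. Mauri et al. (2026) proved that the estimated variance of an inactive component tends to zero when the factors are pervasive and their number is known. We remove both conditions and find the exact worst-case mean of their estimator at every sample size. We also show that it converges too slowly to eliminate the component: the posterior mean keeps at least half of the unshrunk estimate. For a component of dimension $m$, we give a new estimator whose error near zero is of order $1/(n\sqrt m)$ instead of $1/n$, together with an exact test of inactivity. If every factor is above the spectral threshold in the other component, both attain the optimal asymptotic constants, for any relative growth of the dimensions. If one factor is below the threshold, the smallest detectable variance grows by a factor of order at least $\sqrt n$. We find its exact value when the dimensions grow proportionally.

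## 1 Introduction

Transcriptomic studies measure thousands of genes on few subjects, and curated gene sets help to make factor analyses of such data interpretable. The annotations may explain all of the co-expression, part of it, or none. A method that uses them has to learn which of these holds.

BASIL (Mauri et al., 2026) does so through two empirical Bayes variances, one for known pathways and one for new pathways. It builds on the pre-estimation of factors of Chattopadhyay et al. (2024). The main theorem of Mauri et al. states that the estimated variance of an inactive component converges to zero in probability. It assumes that the number of factors is known and that all singular values of the loadings are of order $\sqrt p$. The theorem states no rate, and the case of two active components is studied by simulation.

Related questions arise for constrained factor models (Tsai and Tsay, 2010). The closest work is Fan et al. (2016), who estimate factors from data projected on covariates, an idea that we use. Under pervasive factors and growth restrictions, they obtain asymptotically normal tests of whether the covariates explain all or none of the loadings. For spikes above the threshold of Baik et al. (2005) and $p\asymp n$, Bao et al. (2022) test whether a principal eigenspace equals, or is orthogonal to, a given subspace. Seong et al. (2026) shrink eigenvectors toward a given subspace, and Mauri and Dunson (2026) correct empirical Bayes variances for overfitted factors. Hong et al. (2023) and Baharav et al. (2025) find the threshold at which optimally weighted principal components recover a factor shared by several blocks. To our knowledge, none of these works determines the smallest variance component that can be detected, or the best accuracy with which it can be estimated.

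We answer these two questions. Theorem 1 is a sharp form of the theorem of Mauri et al. with no condition on the active component. Theorems 2 and 3 give a faster estimator and an exact test, and prove that their constants cannot be improved. Theorem 4 gives the different threshold that applies in the presence of a weak factor. Proofs are in the Supplementary Material.

## 2 Adaptive shrinkage in a gene-set informed latent space

### 2.1 Setup

The $n\times p$ expression matrix is

$$Y=M\Lambda_0^\top+\sigma_0E,\qquad \Lambda_0=C\Gamma_0+\Psi_0,\qquad C^\top\Psi_0=0. \tag{1}$$

Here $M\in\mathbb R^{n\times k_0}$ and $E$ are independent standard Gaussian matrices, and $C$ is the known $p\times q$ matrix of gene sets. Let $B_{\mathcal C}$ and $B_{\mathcal N}$ be orthonormal bases of the column space of $C$ and of its orthogonal complement.

We treat the two components together. To study $\Psi_0$, put $Z=YB_{\mathcal N}$ and $X=YB_{\mathcal C}$. To study $\Gamma_0$, exchange them. Let $m$ and $d=p-m$ be the numbers of columns of $Z$ and $X$. Then

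$$X=\sigma_0(M\Lambda_X^\top+E_X),\qquad Z=\sigma_0(M\Lambda_Z^\top+E_Z),$$

with $M,E_X,E_Z$ independent and standard Gaussian.

### 2.2 Prior distributions and posterior computation

BASIL fits $k$ factors and gives the loadings of $Z$ independent $N(0,\tau^2\sigma^2)$ priors. The value of $\tau^2$ that matches the true loadings is

$$\tau_0^2=\|\Lambda_Z\|_F^2/(km).$$

Thus $\tau_0=0$ means $\Psi_0=0$ or $\Gamma_0=0$, according to the component studied.

Let $U$ contain the $k$ leading left singular vectors of $Y$. Conditionally on the factor estimate $\sqrt nU$, the posterior mean of the loadings of $Z$ is

$$\omega(\tau^2)\,Z^\top U/\sqrt n,\qquad \omega(\tau^2)=\frac{n\tau^2}{1+n\tau^2}. \tag{2}$$

The weight $\omega$ vanishes in the limit only if $n\tau^2\to0$.

### 2.3 Hyperparameter tuning

Write $s_j(A)$ for the $j$-th largest singular value of $A$, and $\mathrm{RSS}(A)=\sum_{j>k}s_j^2(A)$. The estimates of Mauri et al. are

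$$\hat\tau^2=\frac{\|U^\top Z\|_F^2}{nkm\hat\sigma^2},\qquad \hat\sigma^2=\frac{\mathrm{RSS}(Y)}{(n-k)p}.$$

We make three changes. We estimate the factors from $X$ alone, subtract the contribution of noise, and correct for the error in each estimated factor.

Let $\gamma=d/n$ and $a_j=s_j^2(\Lambda_X)$. For $a\ge\sqrt\gamma$, define the increasing functions

$$\ell(a)=(1+a)\Big(1+\frac\gamma a\Big),\qquad r(a)=\frac a{1+a}\Big(1-\frac\gamma{a^2}\Big).$$

Put $r(a)=0$ for $a<\sqrt\gamma$, and $r_j=r(a_j)$. These are the classical limits of a spiked sample eigenvalue and of the squared correlation between a factor and its estimate (Paul, 2007; Benaych-Georges and Nadakuditi, 2012). Set

$$\hat\sigma_X^2=\frac{\mathrm{RSS}(X)}{(n-k)d},\qquad \hat a_j=\ell^{-1}\Big\{\frac{s_j^2(X)}{n\hat\sigma_X^2}\vee(1+\sqrt\gamma)^2\Big\},\qquad \hat r_j=r(\hat a_j)\vee\frac1n .$$

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $XX^\top$, in decreasing order of eigenvalue. Our estimator is

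$$\tilde\tau^2=\frac{T_+}{nkm\hat\sigma^2},\qquad T=\sum_{j=1}^k\frac{\|Z^\top u_j\|^2-\|Z\|_F^2/n}{\hat r_j}. \tag{3}$$

Let $(D_1,\dots,D_n)$ be Dirichlet$(m/2,\dots,m/2)$. Let $c_\alpha$ be the upper $\alpha$ quantile of $\sum_{j\le k}(D_j-1/n)/\hat r_j$, with the $\hat r_j$ held fixed. We declare the component active when

$$T>c_\alpha\|Z\|_F^2. \tag{4}$$

Finally, define the tuning rule $\check\tau^2$ as follows. If $\hat r_k\ge1/2$, it equals $\tilde\tau^2$ when (4) holds and zero otherwise. If $\hat r_k<1/2$, it equals $\hat\tau^2$.

### 2.4 Theoretical support

We write $x_n\lesssim y_n$ for $x_n=O(y_n)$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. All parameters may depend on $n$, and limits hold along every sequence that satisfies the stated conditions.

**Assumption 1.** The data follow (1), with $\sigma_0>0$ and $C$ of rank $q\in\{1,\dots,p-1\}$.

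This is the model of Mauri et al., and it is the only assumption of Theorem 1.

**Assumption 2.** As $n\to\infty$, both $q$ and $p-q$ diverge.

No relation between the three dimensions is imposed.

**Assumption 3.** $\liminf r_k>0$.

Equivalently, $a_k\ge c$ and $a_k^2\ge(1+c)d/n$ for some $c>0$ and all large $n$. For $\tau_0=0$, Mauri et al. require $a_k\asymp p$. When $\Psi_0$ is studied and $q\lesssim n$, Assumption 3 allows bounded $a_k$ however large $p$ is.

**Assumption 4.** The number of factors $k=k_0$ is fixed.

The strengths $a_j$ may be tied or may have different orders.

We begin with the original estimator.

**Theorem 1.** *Let Assumption 1 hold, let $1\le k<n\wedge p$, and let $G$ be an $n\times p$ standard Gaussian matrix.*

*(a) Over all $k_0,\Lambda_0,\sigma_0$ with $\tau_0=0$,*
$$\sup\mathbb E\hat\tau^2=e_{n,p,k}:=\frac{n-k}{nk}\,\mathbb E\,\frac{\sum_{j\le k}s_j^2(G)}{\sum_{j>k}s_j^2(G)},$$
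*and the supremum is attained at $\Lambda_0=0$.*

*(b) Let $n\wedge p\to\infty$. If $k\le(n\wedge p)/4$, then $e_{n,p,k}\lesssim1/n+1/p$. If $k=o(n\wedge p)$, then*
$$e_{n,p,k}=\{1+o(1)\}(n^{-1/2}+p^{-1/2})^2.$$

*(c) If $\tau_0=0$, $k_0\le k$ and $km\to\infty$, then $n\hat\tau^2\ge1-o_P(1)$.*

Parts (a) and (b) contain the theorem of Mauri et al., and allow any number of true factors of any strength. Part (c) shows that the weight in (2) is at least $1/2-o_P(1)$ for an inactive component. If also $p/n\to\infty$ and $k=o(n)$, the three parts give $n\hat\tau^2\to1$ in probability, so the weight tends to exactly $1/2$.

The new estimator works on the smaller scale

$$\varsigma_n=\frac{v}{kn}\sqrt{\frac2m},\qquad v^2=\sum_{j=1}^kr_j^{-2}.$$

**Theorem 2.** *(a) Under Assumption 1, if $k<n\wedge d$ and $\tau_0=0$, the event (4) has probability exactly $\alpha$.*

*(b) Under Assumptions 1–4, for every sequence $\Lambda_Z$,*
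$$\tilde\tau^2=\big[\tau_0^2\{1+o_P(1)\}+\varsigma_n\Delta_n\big]_+,\qquad \Delta_n\Rightarrow N(0,1).$$

Hence $\tilde\tau^2/\tau_0^2\to1$ in probability as soon as $n\sqrt m\,\tau_0^2\to\infty$. When all $r_j\to1$, the scale $\varsigma_n$ is smaller than $1/n$ by the factor $\sqrt{km/2}$. This is about 145 at the dimensions of the whole-blood data in Mauri et al. ($k=8$, $m=5286$).

For the lower bounds, let $\mathcal P_n$ be the submodel in which $\sigma_0=1$ and $a_1,\dots,a_k$ are known. For $\alpha\in(0,1)$, define the maximin power

$$\beta_n(\alpha,x)=\sup_\phi\ \inf_{\mathcal P_n:\ \tau_0^2\ge x}\mathbb E\phi,$$

where $\phi$ ranges over the level $\alpha$ tests of $\tau_0=0$ in $\mathcal P_n$.

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(a) For every $t>0$, $\beta_n(\alpha,t\varsigma_n)\to\Phi(t-z_\alpha)$. The test (4) attains this limit.*

*(b) Let $\mathcal L$ be bounded, continuous and nondecreasing on $[0,\infty)$, and let $\Delta\sim N(0,1)$. Then*
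$$\lim_{t\to\infty}\liminf_{n\to\infty}\ \inf_\delta\ \sup_{\mathcal P_n:\ \tau_0^2\le t\varsigma_n}\mathbb E\,\mathcal L\big(|\delta-\tau_0^2|/\varsigma_n\big)=\mathbb E\,\mathcal L(|\Delta|),$$
*where $\delta$ ranges over all estimators. The estimator $\tilde\tau^2$ attains this value.*

Our procedures use neither $\sigma_0$ nor the $a_j$, so not knowing them has no asymptotic cost. The next result shows that the spectral threshold in Assumption 3 is a limit for every procedure.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold. Suppose that $a_j^2/\gamma\to\kappa_j\in[0,\infty]$ for each $j$, with $\kappa_k<1$, and put*
$$\tau_*^2=\frac1{k\sqrt{nm}}\sum_{j=1}^k\sqrt{(1-\kappa_j)_+}.$$

*(a) If $0<\theta<1$, then $\limsup_n\beta_n(\alpha,\theta\tau_*^2)\le c\,\alpha^{1/3}$, where $c$ does not depend on $\alpha$.*

*(b) If $\theta>1$, and $d/n$ and $m/n$ have limits in $(0,\infty)$, then $\beta_n(\alpha,\theta\tau_*^2)\to1$ for every $\alpha$. This is attained by a test that uses neither $\sigma_0$ nor the $a_j$.*

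With proportional dimensions, the detection boundary therefore jumps from order $n^{-3/2}$ to order $n^{-1}$ as the weakest factor falls below the threshold. For $k=1$, the boundary in Theorem 4 coincides with the recovery threshold of weighted principal components (Hong et al., 2023; Baharav et al., 2025). Theorem 4 shows that it binds every test when the null hypothesis itself contains signal, and that the contributions of several weak factors add.

We close by returning to pervasive factors, with no restriction on how they are split between the components.

**Corollary 1.** *Let Assumptions 1, 2 and 4 hold, with $s_k(\Lambda_0)\gtrsim\sigma_0\sqrt p$ and $\alpha=\alpha_n\in[1/n,1)$. Then*
$$\check\tau^2=\tau_0^2\{1+o_P(1)\}+O_P\big\{1/(n\sqrt{\alpha m})\big\}.$$
*If $\tau_0=0$, then $P(\check\tau^2=0)\ge1-\alpha-o(1)$.*

Take $\alpha\to0$ with $\alpha m\to\infty$. An inactive component is then removed exactly, with probability tending to one. Moreover, $\omega(\check\tau^2)-\omega(\tau_0^2)\to0$ in probability for every $\Gamma_0$ and $\Psi_0$ covered by the corollary.

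## 3 Discussion

How small a component can be detected depends on how well the other component reveals the factors. The original BASIL estimate vanishes on an inactive component under almost no conditions, but it does not fall below $1/n$. The correction (3) reaches the optimal scale at the cost of one more singular value decomposition.

Some cases remain open. Theorems 3 and 4 do not cover $a_k^2/\gamma\to1$, or supercritical factors with $a_k\to0$, which can occur when $d\ll n$. The lower bound in Theorem 4 holds for all aspect ratios, but we prove the matching upper bound only for proportional dimensions. All results use the Gaussian, equal-variance errors of model (1), and we have not assessed the new estimator numerically.

# Supplementary Material

## S.1 Corrected estimates

**Algorithm 1.** For each of the two components:

1. Form $X$ and $Z$, and compute $\hat\sigma^2$ and $\hat\tau^2$.
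2. Compute $u_j$ and $\hat r_j$, $j\le k$, from $X$.
3. If $\hat r_k<1/2$, return $\hat\tau^2$. Otherwise return $\tilde\tau^2$ if (4) holds, and zero if not.
4. Use the returned value in the posterior update (2).

## S.2 Proofs of theoretical results

We write $\|A\|$ for the spectral norm and $\lambda_j(A)$ for the $j$-th largest eigenvalue. Our procedures are scale invariant, so we take $\sigma_0=1$. Under Assumption 4, rotate the factors so that $\Lambda_X^\top\Lambda_X=S=\operatorname{diag}(a_j)$, and put

$$H=\Lambda_Z^\top\Lambda_Z,\qquad b=\operatorname{tr}H=km\tau_0^2,\qquad R=\operatorname{diag}(r_j),\qquad h=1+\sqrt\gamma,$$
$$U_X=[u_1\cdots u_k],\qquad \xi_i=M^\top u_i/\sqrt n,\qquad J=U_X^\top M/\sqrt n.$$

We use two standard facts.

**(F1)** With probability at least $1-2e^{-t^2/2}$, the $n\wedge p$ singular values of an $n\times p$ standard Gaussian matrix lie between $|\sqrt n-\sqrt p|-t$ and $\sqrt n+\sqrt p+t$ (Vershynin, 2012, Corollary 5.35).

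**(F2)** If $A$ is symmetric and $x>\lambda_1(A)$, then $A+FF^\top$ has as many eigenvalues above $x$ as $F^\top(xI-A)^{-1}F$ has above 1. This follows from Sylvester's law of inertia.

### Proofs of the main results

The following proposition is proved among the auxiliary results.

**Proposition 1.** *Let Assumptions 1, 2 and 4 hold.*

*(a) $\hat\sigma^2=1+o_P(1)$ and $\hat\sigma_X^2=1+O_P(h/d)$.*

*(b) Under Assumption 3, $\hat r_j=r_j+o_P(1)$ for $j\le k$. If instead $r_k\to0$, then $\hat r_k\le1/4+o_P(1)$.*

*(c) Under Assumption 3, $J^\top R^{-1}J=I+o_P(1)$ and $JR^{-2}J^\top=R^{-1}+o_P(1)$.*

*(d) Under Assumption 3, $\max_{i>k}\|\xi_i\|=o_P(1)$.*

**Proof of Theorem 1.** (a) Rotate the columns of $X$ to diagonalize its covariance. The columns of $[X\ Z]$ are then $\sqrt{w_i}g_i$, where $G=[g_1\cdots g_p]$ is standard Gaussian, all $w_i\ge1$, and $w_i=1$ for the columns of $Z$. Put
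$$f_i=\mathbb E\{\|U^\top g_i\|^2/\mathrm{RSS}(G)\}.$$

We claim that $w_i\le w_j$ implies $f_i\le f_j$. For equal weights this holds by symmetry. Otherwise, let $U'$ be the value of $U$ after $g_i$ and $g_j$ are exchanged. The matrix $U$ maximizes $\sum_lw_l\|U^\top g_l\|^2$ among matrices with $k$ orthonormal columns, and $U'$ maximizes the exchanged criterion. Add the two inequalities that compare $U$ with $U'$, and divide by $w_j-w_i$:
$$\|U^\top g_i\|^2+\|U'^\top g_j\|^2\le\|U^\top g_j\|^2+\|U'^\top g_i\|^2.$$
The exchange preserves $\mathrm{RSS}(G)$ and the law of $G$. Dividing by $\mathrm{RSS}(G)$ and taking expectations gives $2f_i\le2f_j$.

For each column $i$ of $Z$, it follows that
$$pf_i\le\sum_lf_l=\mathbb E\frac{\|U^\top G\|_F^2}{\mathrm{RSS}(G)}\le\mathbb E\frac{\sum_{j\le k}s_j^2(G)}{\mathrm{RSS}(G)}.$$
Since $YY^\top\succeq GG^\top$, we have $\mathrm{RSS}(Y)\ge\mathrm{RSS}(G)$. Summing over the $m$ columns of $Z$ gives $\mathbb E\hat\tau^2\le e_{n,p,k}$. Every step is an equality when $\Lambda_0=0$.

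(b) We first show that $np/\mathrm{RSS}(G)$ is eventually bounded in $L^4$. By transposition assume $n\le p$, and let $G_1$ consist of the first $n'=\lceil n/2\rceil$ rows. Interlacing and the Cauchy–Schwarz inequality give
$$\frac1{\mathrm{RSS}(G)}\le\frac1{\mathrm{RSS}(G_1)}\le\frac{\operatorname{tr}\{(G_1G_1^\top)^{-1}\}}{(n'-k)^2}.$$
Here $n'-k\ge n/4$. Each diagonal entry of the inverse has the law of $1/\chi^2_{p-n'+1}$, whose $L^4$ norm is $O(1/p)$. This proves the bound.

By (F1), $s_1^2(G)/(\sqrt n+\sqrt p)^2$ is also bounded in $L^4$. Hence
$$\frac{\sum_{j\le k}s_j^2(G)}{k(\sqrt n+\sqrt p)^2}\cdot\frac{np}{\mathrm{RSS}(G)}$$
is bounded in $L^2$, which proves the first assertion.

If $k=o(n\wedge p)$, the second factor tends to 1 in probability, because $ks_1^2(G)=o_P(np)$. So does the first. This follows from (F1) along subsequences with $n/p\to0$ or $\infty$, and from (F1) and the Marchenko–Pastur law along those with a finite positive limit. Uniform integrability gives the second assertion.

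(c) The matrix $U$ maximizes $\|U^\top X\|_F^2+\|U^\top Z\|_F^2$, while $U_X$ maximizes the first term. Hence $\|U^\top Z\|_F^2\ge\|U_X^\top Z\|_F^2$. The right side is $\chi^2_{km}$, since $Z$ is independent of $X$. Projecting out a $k$-dimensional space determined by $M$ and containing its columns bounds $\mathrm{RSS}(Y)$ by a $\chi^2_{(n-k)p}$ variable. Both degrees of freedom diverge, and the claim follows. ∎

**Proof of Theorem 2.** (a) Given $X$, the variables $\|Z^\top u_j\|^2$, $j\le n$, are independent $\chi^2_m$ with sum $\|Z\|_F^2$. Their proportions therefore have the Dirichlet law that defines $c_\alpha$, and $T/\|Z\|_F^2$ has a continuous distribution.

(b) Put $K=\sum_{j\le k}\hat r_j^{-1}(u_ju_j^\top-I/n)$. Then $\operatorname{tr}K=0$ and
$$T=\operatorname{tr}(HM^\top KM)+2\operatorname{tr}(\Lambda_ZM^\top KE_Z)+\operatorname{tr}(E_Z^\top KE_Z).$$
Proposition 1 gives $M^\top KM/n=I+o_P(1)$ and $\operatorname{tr}K^2=v^2+o_P(1)$. We treat the three terms in turn.

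1. The first is $nb\{1+o_P(1)\}$.
2. Given $(M,X)$, the second is centred Gaussian with variance $4\|KM\Lambda_Z^\top\|_F^2=O_P(nb)$. As $2\sqrt{nb}\le m^{-1/4}(nb+\sqrt m)$, it is $o_P(nb+\sqrt m)$.
3. Given $X$, the third is a sum of $m$ independent copies of a centred Gaussian quadratic form with variance $2\operatorname{tr}K^2$. Such a form has kurtosis at most 15. By the Berry–Esseen theorem, the standardized sum is asymptotically normal, uniformly in $K$.

Therefore
$$T/(v\sqrt{2m})=(\tau_0^2/\varsigma_n)\{1+o_P(1)\}+\Delta_n',\qquad\Delta_n'\Rightarrow N(0,1). \tag{S.1}$$
Multiply by $\varsigma_n/\hat\sigma^2$ and take positive parts. ∎

**Proof of Theorem 3.** *Attainment.* Step 3 above, with $\|E_Z\|_F^2/(nm)\to1$, gives $nmc_\alpha/(v\sqrt{2m})=z_\alpha+o_P(1)$. By Chebyshev's inequality, for every $\Lambda_Z$,
$$\|Z\|_F^2=nm(1+k\tau_0^2)\{1+o_P(1)\}. \tag{S.2}$$
Since $\varsigma_n\to0$, (S.1) shows that the power of (4) tends to $\Phi(t'-z_\alpha)$ whenever $\tau_0^2/\varsigma_n\to t'\in[0,\infty]$. Passing to subsequences gives attainment in (a). Attainment in (b) follows in the same way from Theorem 2(b), since taking the positive part cannot increase the error.

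*Lower bounds.* Let $\Lambda_X=OS^{1/2}$, with $O$ uniform on the $d\times k$ matrices with orthonormal columns. Independently, give $\Lambda_Z$ independent $N_k(0,tk\varsigma_nR^{-2}/v^2)$ rows, where $t\ge0$ is fixed. Then $\tau_0^2/\varsigma_n\to t$ in probability. Let $P_t$ be the resulting law of $(X,Z)$. Under $P_0$, $Z$ is standard Gaussian and independent of $X$.

Let $L(A)$ be the likelihood ratio of $m$ independent $N_n(0,I+A)$ columns against standard Gaussian columns, evaluated at $Z$. Define
$$\Omega=\sqrt{\frac2m}\,\frac{MR^{-2}M^\top}{nv},\qquad\Omega_*=\sqrt{\frac2m}\,\frac{U_XR^{-1}U_X^\top}{v}.$$
Then $dP_t/dP_0=\int L(t\Omega)\,\Pi(dM\mid X)$, where $\Pi(\cdot\mid X)$ is the conditional law of $M$ given $X$. We show that
$$\mathbb E_0\,|dP_t/dP_0-L(t\Omega_*)|\to0. \tag{S.3}$$

Restrict the integral to $\mathcal E=\{\|M\|^2\le2n\}$ and call the result $L^\flat$. The $L^1$ error is $P(\mathcal E^c)\to0$. For positive semidefinite $A,A'$ of rank at most $k$ and norm $O(m^{-1/2})$, Gaussian integration gives
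$$\mathbb E_0L(A)L(A')=\det(I-AA')^{-m/2}=\exp\{\tfrac m2\operatorname{tr}(AA')+O(1/m)\}. \tag{S.4}$$
Let $M'$ be a conditionally independent copy of $M$ given $X$, and mark functions of $M'$ by a prime. Expand $\mathbb E_0\{L^\flat-L(t\Omega_*)\}^2$ using (S.4). The integrands are bounded because of the truncation. It thus suffices to prove that
$$\tfrac m2\operatorname{tr}\Omega_*^2,\qquad\tfrac m2\operatorname{tr}(\Omega\Omega_*),\qquad\tfrac m2\operatorname{tr}(\Omega\Omega')$$
all tend to 1 in probability. Proposition 1 applies under the prior, because the law of $(M,XX^\top)$ does not depend on $O$.

The first quantity equals 1. The second is $\operatorname{tr}(R^{-1}JR^{-2}J^\top)/v^2=1+o_P(1)$. The third is $\operatorname{tr}(R^{-2}QR^{-2}Q^\top)/v^2$, where
$$Q=M^\top M'/n=J^\top J'+\sum_{i>k}\xi_i\xi_i'^\top.$$

The density of $\Pi(\cdot\mid X)$ is proportional to
$$\exp[-\tfrac12\operatorname{tr}\{(I+S)M^\top M\}]\int\exp\{\operatorname{tr}(O^\top X^\top MS^{1/2})\}\,dO.$$
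It depends on $M$ only through $M^\top M$ and $M^\top XX^\top M$. The reflection $M\mapsto(I-2u_iu_i^\top)M$ preserves both, and changes the sign of $\xi_i$ alone. Cross terms therefore vanish, and
$$\mathbb E\Big\{1_{\mathcal E\cap\mathcal E'}\Big\|\sum_{i>k}\xi_i\xi_i'^\top\Big\|_F^2\Big\}=\mathbb E\Big\{1_{\mathcal E\cap\mathcal E'}\sum_{i>k}\|\xi_i\|^2\|\xi_i'\|^2\Big\}\le2k\,\mathbb E\Big\{1_{\mathcal E}\max_{i>k}\|\xi_i\|^2\Big\}.$$
This tends to zero by Proposition 1(d) and bounded convergence. The third quantity is thus $\operatorname{tr}(JR^{-2}J^\top J'R^{-2}J'^\top)/v^2+o_P(1)=1+o_P(1)$, which proves (S.3).

The nonzero eigenvalues of $\Omega_*$ are $\sqrt{2/m}/(vr_j)$. A Taylor expansion gives, under $P_0$,
$$\log L(t\Omega_*)=t\sum_{j\le k}\frac{\|Z^\top u_j\|^2-m}{r_jv\sqrt{2m}}-\frac{t^2}2+o_P(1),$$
and the sum converges to $N(0,1)$. By (S.3), the experiments $(P_t)_{t\ge0}$ converge to the Gaussian shift experiment $\{N(t,1)\}_{t\ge0}$.

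By the Neyman–Pearson lemma and Le Cam's third lemma, level $\alpha$ tests have limiting power at most $\Phi(t'-z_\alpha)$ under $P_{t'}$. For $t'>t$, the prior gives $\{\tau_0^2\ge t\varsigma_n\}$ probability tending to one. Letting $t'\downarrow t$ proves (a).

For (b) we use the Hájek–Le Cam asymptotic minimax theorem (Le Cam, 1986; van der Vaart, 1998, Chapters 8–9). On each finite parameter set, the lower limit of the minimax risk is at least the minimax risk in the limit experiment. For the Gaussian shift, the supremum of these risks over finite sets is $\mathbb E\mathcal L(|\Delta|)$. By translation, finite subsets of $[0,\infty)$ suffice. Since $\mathcal L$ is bounded and uniformly continuous, replacing $t$ by $\tau_0^2/\varsigma_n$ changes each risk by $o(1)$. ∎

**Proof of Theorem 4.** (a) We use a truncated second moment, as in Perry et al. (2018). Place each factor with $\kappa_j\ge1$ on its own column of $X$, and give it no loading on $Z$. Place the other factors on the remaining columns. The reserved columns are independent of the rest and have the same law under both hypotheses. We may therefore discard them and assume that all $\kappa_j<1$.

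Let $b_j=\theta\sqrt{(1-\kappa_j)m/n}$. Take $\Lambda_X=OS^{1/2}$ and $\Lambda_Z=O_1\operatorname{diag}(\sqrt{b_j})$, where $O,O_1$ are independent uniform matrices with orthonormal columns. Then $\tau_0^2=\theta\tau_*^2$. Let $P_1$ be the resulting law, $P_0$ the law with $\Lambda_Z$ replaced by zero, and $P_\varnothing$ the law of pure noise.

A $d\times k$ standard Gaussian matrix has polar decomposition $G=O(G^\top G)^{1/2}$ with independent factors. Hence $\mathbb E(G\mid O)=c_dO$, where $c_d^2/d\to1$. By Jensen's inequality, for every fixed $A$,
$$\mathbb E\exp\{\operatorname{tr}(A^\top O)\}\le\exp\{\|A\|_F^2/(2c_d^2)\}. \tag{S.5}$$

Choose $\kappa$ with $\max_j\{\kappa_j+\theta^2(1-\kappa_j)\}<\kappa<1$, and $\epsilon>0$ with $\kappa(1+\epsilon)<1$. Let $L^\flat$ be the part of $dP_1/dP_\varnothing$ that comes from $\mathcal E=\{\|M\|^2\le(1+\epsilon)n\}$. Let primes denote independent copies. Gaussian integration, (S.5) and the Cauchy–Schwarz inequality give, for large $n$,
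$$\begin{aligned}\mathbb E_\varnothing(L^\flat)^2&=\mathbb E\,1_{\mathcal E\cap\mathcal E'}\exp\{\operatorname{tr}(\Lambda_XM^\top M'\Lambda_X'^\top)+\operatorname{tr}(\Lambda_ZM^\top M'\Lambda_Z'^\top)\}\\&\le\mathbb E\,1_{\mathcal E}\exp\Big\{\frac12\sum_{i,j}(M^\top M')_{ij}^2\Big(\frac{a_ia_j}{c_d^2}+\frac{b_ib_j}{c_m^2}\Big)\Big\}\\&\le\mathbb E\,1_{\mathcal E}\exp\Big\{\frac{\kappa\|M^\top M'\|_F^2}{2n}\Big\}\le\{1-\kappa(1+\epsilon)\}^{-k^2/2}=:c'.\end{aligned}$$

The ratio $L_0=dP_0/dP_\varnothing$ depends only on $X$, whose law is the same under $P_0$ and $P_1$. Hence $P_1(L_0<\delta)=P_0(L_0<\delta)\le\delta$. For any level $\alpha$ test $\phi$,
$$\mathbb E_1\phi\le\delta+P(\mathcal E^c)+\{c'\,\mathbb E_\varnothing(\phi1_{L_0\ge\delta})\}^{1/2}\le\delta+o(1)+(c'\alpha/\delta)^{1/2}.$$
Take $\delta=\alpha^{1/3}$.

(b) Let $d/n\to\gamma_1$ and $m/n\to\gamma_2$. Consider the countable family of statistics
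$$T_0=\frac{m\|U_X^\top Z\|_F^2}{\|Z\|_F^2},\qquad T_{j,w}=\lambda_j\Big\{(1-w)\frac{XX^\top}{n\hat\sigma_X^2}+w\frac{mZZ^\top}{\|Z\|_F^2}\Big\},$$
with $j\le k$ and rational $w\in(0,1]$. Under the null, $Z/\|Z\|_F$ is uniform on the sphere and independent of $X$, so each statistic has a known law given $X$. Enumerate the family, and reject if for some $i$ the $i$-th statistic exceeds its conditional upper $\alpha2^{-i}$ quantile. This test has level $\alpha$.

The quantiles depend only on $X$, whose law is unaffected by $\Lambda_Z$. Take any sequence of alternatives. It suffices to find, along a further subsequence of any subsequence, one statistic that is below a constant under the null and above a larger constant under the alternative, with probability tending to one.

*Case 1: $b\to\infty$.* Under the null, $T_{1,1}\le(1+\sqrt{\gamma_2})^2+o_P(1)$. Under the alternative, $s_1^2(Z)\ge(nb/k)\{1-o_P(1)\}$. By (S.2), $T_{1,1}\ge\{1-o_P(1)\}\,mb/\{k(m+b)\}$, which diverges.

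In the remaining cases we may assume that $H\to\bar H$, with $\operatorname{tr}\bar H>\sum_j\sqrt{\gamma_2(1-\kappa_j)_+}$. Write $\bar a_j=\lim a_j\in[0,\infty]$. Both $\hat\sigma_X^2$ and $\|Z\|_F^2/(nm)$ tend to 1 in probability.

*Case 2: $\bar H_{ii}>0$ for some $i$ with $\bar a_i=\infty$.* Since $E_Z$ is independent of $(M,X)$,
$$T_0=k\gamma_2+\|U_X^\top M\Lambda_Z^\top\|_F^2/n+o_P(1).$$
Also $\|(I-U_XU_X^\top)M\Lambda_X^\top\|\le s_{k+1}(X)+\|E_X\|\le2\|E_X\|=O_P(\sqrt n)$. Thus the $i$-th column of $M$ is within $o_P(\sqrt n)$ of the span of $U_X$. As $M^\top M/n\to I$, we obtain $T_0\ge k\gamma_2+\bar H_{ii}-o_P(1)$. The null limit is $k\gamma_2$.

*Case 3: $\bar H_{ii}=0$ whenever $\bar a_i=\infty$.* Some $i_0$ satisfies $\bar H_{i_0i_0}>\sqrt{\gamma_2(1-\kappa_{i_0})_+}$. Hence $\bar a_{i_0}^2/\gamma_1+\bar H_{i_0i_0}^2/\gamma_2>1$, and there are $t_1,t_2>0$ with
$$\gamma_1t_1^2+\gamma_2t_2^2=1,\qquad t_1\bar a_{i_0}+t_2\bar H_{i_0i_0}>1.$$

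We use the notation $t_g(x)$, $x_*$ of Proposition 2 below, with $(w_1,w_2)=(1-w,w)$. The choice $w_g\propto t_g/(1+t_g)$ gives $t_g(x_*)=t_g$. By continuity, the strict inequality also holds with $t_g(x_*)$ in place of $t_g$ for a nearby rational $w$, which we now fix.

Let $I_x=\{l:t_1(x)\bar a_l>1\}$, and choose $(x,i)$ as follows.

- If $\bar H_{ll}=0$ for all $l\in I_{x_*}$, take $x=x_*$ and $i=i_0$.
- Otherwise, let $i$ be the smallest index with $\bar H_{ii}>0$. Then $i\in I_{x_*}$, and we take $x=w_1(1+\bar a_i)>x_*$, so that $t_1(x)\bar a_i=1$.

In both situations $i\notin I_x$ and $t_1(x)\bar a_i+t_2(x)\bar H_{ii}>1$. The rows of the positive semidefinite matrix $\bar H$ indexed by $I_x$ vanish. Put $j=|I_x|+1$.

Let $\Sigma$ be the covariance of a row of $[\sqrt{w_1}X\ \ \sqrt{w_2}Z]$. All but at most $2k$ of its eigenvalues equal $w_1$ or $w_2$. Under the null the exceptional ones are $w_1(1+a_l)$, so $\limsup\lambda_j(\Sigma)\le x$. Under the alternative, take $x'$ slightly above $x$. For large $n$, the principal submatrix of $t_1(x')S+t_2(x')H$ on $I_x\cup\{i\}$ has all eigenvalues above 1. By (F2), $\lambda_j(\Sigma)>x'$. Proposition 2 shows that $T_{j,w}$ separates the two hypotheses. ∎

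**Proof of Corollary 1.** First suppose that Assumption 3 holds. Given $X$, under the null, $T/\|Z\|_F^2$ is independent of $\|Z\|_F$, so its second moment is at most $2m\operatorname{tr}K^2/(nm)^2$. Chebyshev's inequality gives $nmc_\alpha\le(2m\operatorname{tr}K^2/\alpha)^{1/2}$. By (S.2), setting $\tilde\tau^2$ to zero when (4) fails changes it by $O_P\{\alpha^{-1/2}\varsigma_n(1+\tau_0^2)\}$. Since $\alpha^{-1/2}\varsigma_n\to0$, the thresholded estimator has the claimed expansion.

Next suppose that $b\gtrsim p$. The matrix $UU^\top Y-M\Lambda_0^\top$ has rank at most $2k$ and norm at most $2\|E\|$. Hence
$$\|U^\top Z\|_F=\|M\Lambda_Z^\top\|_F+O_P(\sqrt{n+p})=\sqrt{nb}\,\{1+o_P(1)\},$$
and $\hat\tau^2$ has the claimed expansion.

Pass to a subsequence with $r_k\to\bar r$. If $\bar r=1$, Proposition 1(b) shows that $\check\tau^2$ is the thresholded estimator with probability tending to one. If $\bar r<1$, then $a_k\lesssim h=o(p)$. Weyl's inequality gives $a_k+b\ge s_k^2(\Lambda_0)\gtrsim p$, so $b\gtrsim p$. For $0<\bar r<1$, both branches of the rule therefore have the expansion. For $\bar r=0$, Proposition 1(b) shows that $\hat\tau^2$ is selected with probability tending to one.

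Finally, $\tau_0=0$ forces $\bar r=1$, and Theorem 2(a) gives the last claim. ∎

### Auxiliary results

The proof of Proposition 1 uses the resolvent method of Paul (2007) and Benaych-Georges and Nadakuditi (2012); see Bloemendal et al. (2016) for results related to (d). We give the argument because we need arbitrary aspect ratios and unbounded or tied spikes.

**Proof of Proposition 1.** It suffices to argue along subsequences on which $\gamma$ and all ratios $(1+a_j)/(1+a_i)$ converge in $[0,\infty]$.

Rotate the columns so that $X=[MS^{1/2}+E_1\ \ E_2]$, and put
$$\sqrt nN=(MS^{1/2}+E_1)(I+S)^{-1/2},\qquad\Xi=(M-E_1S^{1/2})(I+S)^{-1/2},\qquad W=E_2E_2^\top/n.$$
The matrices $\sqrt nN$, $\Xi$ and $E_2$ are independent and standard Gaussian, and
$$XX^\top/n=W+N(I+S)N^\top,\qquad M=(\sqrt nNS^{1/2}+\Xi)(I+S)^{-1/2}.$$
Write $\lambda_i=\lambda_i(XX^\top/n)$ and $x_i=N^\top u_i$. Since $\Xi$ is independent of $X$, we have $\max_i\|\Xi^\top u_i\|^2=O_P(\log n)$. Thus, uniformly in $i\le n$,
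$$\xi_i=S^{1/2}(I+S)^{-1/2}x_i+o_P(1). \tag{S.6}$$
By (F1), for each $\epsilon>0$ the spectrum of $\tilde W=(h^2I-W)/h$ lies in $[-\epsilon,5]$ with probability tending to one.

(a) Diagonalizing the covariance of $Y$ gives a standard Gaussian $G$ with $\mathrm{RSS}(G)\le\mathrm{RSS}(Y)\le\|E\|_F^2$. Both bounds are $np\{1+o_P(1)\}$.

Next, $\operatorname{tr}W=d+O_P(h)$, and all eigenvalues of $W$ are $\gamma+O_P(h)$. By interlacing, $\sum_{i>k}\lambda_i=(n-k)\gamma+O_P(h)$. Divide by $(n-k)\gamma$.

*Quadratic forms.* Let $\nu_\gamma$ be the Marchenko–Pastur law associated with $W$. Its Stieltjes transform satisfies
$$\int\frac{\nu_\gamma(dw)}{\ell(a)-w}=\frac1{1+a} \tag{S.7}$$
for real $a>\sqrt\gamma$, and for complex $a$ with $|a|>\sqrt\gamma$ and $\operatorname{Im}a>0$. Let $\tilde\nu_\gamma$ be its image under $w\mapsto(h^2-w)/h$.

The empirical spectral law of $\tilde W$ converges weakly in probability to the limit of $\tilde\nu_\gamma$. For $\gamma\to0$ this holds because $W$ has rank $o(n)$. For a finite positive limit it is the theorem of Marchenko and Pastur (1967). For $\gamma\to\infty$ it is the semicircle law for $(W-\gamma I)/\sqrt\gamma$ (Bai and Yin, 1988).

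Given $W$, the matrix $N^\top f(\tilde W)N$ has mean $n^{-1}\operatorname{tr}f(\tilde W)\,I$, and its entries have variance at most $2\|f(\tilde W)\|^2/n$. A finite net and $\|N\|=O_P(1)$ then give
$$N^\top f(\tilde W)N=\Big(\int f\,d\tilde\nu_\gamma\Big)I+o_P(1), \tag{S.8}$$
uniformly over any bounded equicontinuous family of functions on $[-\epsilon,5]$.

Under Assumption 3, take $c_0>0$ with $r_k\ge4c_0$. Then $a_j-\sqrt\gamma\ge2c_0(1+a_j)$, so the half-line $\mathcal A=\{a>0:a-\sqrt\gamma\ge c_0(1+a)\}$ contains $(1-c_0)a_j$. For $a,a'\in\mathcal A$,
$$a\ge c_0,\qquad h\le1+a,\qquad1-\frac\gamma{aa'}\ge c_0,\qquad c_0^2\le\frac{\ell(a)-h^2}{1+a}\le1,$$
where we used $\ell(a)-h^2=(a-\sqrt\gamma)^2/a$. Hence $F_a=(1+a)\{\ell(a)I-W\}^{-1}$ has the form $(c_1I+c_2\tilde W)^{-1}$ with $c_1\in[c_0^2,1]$ and $c_2\in[0,1]$. By (S.7), (S.8) and partial fractions, uniformly in $a,a'\in\mathcal A$,
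$$N^\top F_aN=I+o_P(1),\qquad N^\top F_aF_{a'}N=\Big(1-\frac\gamma{aa'}\Big)^{-1}I+o_P(1). \tag{S.9}$$

(b) By (F2), the number of $\lambda_i$ above $\ell(a)$ equals the number of eigenvalues of $(I+S)^{1/2}N^\top F_aN(I+S)^{1/2}$ above $1+a$. By (S.9), these eigenvalues are $(1+a_j)\{1+o_P(1)\}$. Taking $a=(1\pm\eta)a_j$ for small $\eta$ shows that
$$\lambda_j=\ell(\tilde a_j),\qquad\tilde a_j/a_j=1+o_P(1)\qquad(j\le k).$$
Since $\lambda_j=O_P\{h(1+a_j)\}$, part (a) gives $\lambda_j/\hat\sigma_X^2-\lambda_j=O_P\{(1+a_j)h^2/d\}$. This is $o_P(a_j)$, because $h^2/d\le2/d+2/n$. As $\ell'\ge c_0$ on $\mathcal A$, we obtain $\hat a_j/a_j\to1$ and $\hat r_j-r_j\to0$ in probability.

If $r_k\to0$, replace each $a_j$ by $a_j\vee a^\circ$, where $r(a^\circ)=1/4$. With $N$ and $W$ fixed, this can only increase $\lambda_k$. Part (a) holds for all $S$, so the same argument gives $\hat r_k\le1/4+o_P(1)$.

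(c) For $i\le k$, the eigenvector equation reads $u_i=F_{\tilde a_i}Ny_i$, where $y_i=(I+S)x_i/(1+\tilde a_i)$. Orthonormality of the $u_i$ and (S.9) give $\|y_i\|=O_P(1)$, and then
$$y_i^\top y_j=(1-\gamma/a_i^2)1_{i=j}+o_P(1),\qquad x_i=y_i+o_P(1).$$
The second relation says that $x_{ij}\{(1+a_j)/(1+\tilde a_i)-1\}=o_P(1)$ for each coordinate $j$. Thus $x_{ij}=o_P(1)$ unless $a_j/a_i\to1$, in which case $r_i-r_j\to0$.

By (S.6), $\xi_i=\{a_i/(1+a_i)\}^{1/2}x_i+o_P(1)$. Hence $JJ^\top=R+o_P(1)$ and $RJ-JR=o_P(1)$. The square matrix $R^{-1/2}J$ is therefore asymptotically orthogonal, which is the first claim. The second follows from $JR^{-2}J^\top=R^{-2}JJ^\top+o_P(1)$.

(d) By (S.6), it suffices to bound $\max_{i>k}\|x_i\|$. If $\gamma\to0$, then
$$\sum_{i>k}\|x_i\|^2=\|N\|_F^2-\sum_{i\le k}\|x_i\|^2=o_P(1).$$

Now let $\gamma$ be bounded away from zero. If $\lambda_i=0$, then $x_i=0$. For the other $i>k$, the numbers $(\lambda_i-1-\gamma)/\sqrt\gamma$ lie within $o_P(1)$ of $[-2,2]$. The upper bound follows from $\lambda_i\le\lambda_1(W)$, and the lower bound from $XX^\top/n\succeq W+NN^\top$, using (F1) in both cases.

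Fix $\eta>0$ and a finite $\eta/2$-net of $[-2,2]$. For $t$ in the net, let $\zeta$ solve $\zeta+1/\zeta=t+\mathrm i\eta$ with $|\zeta|>1$. Then $\eta=(1-|\zeta|^{-2})\operatorname{Im}\zeta$. Put $a=\sqrt\gamma\zeta$ and $z=\ell(a)=1+\gamma+\sqrt\gamma(t+\mathrm i\eta)$. By (S.7) and (S.8),
$$\{N^\top(zI-W)^{-1}N\}^{-1}=(1+a)I+o_P(\sqrt\gamma).$$
The Woodbury identity gives
$$\sum_{i=1}^n\frac{x_ix_i^\top}{z-\lambda_i}=N^\top(zI-XX^\top/n)^{-1}N=\{aI-S+o_P(\sqrt\gamma)\}^{-1},$$
and the norm of this matrix is at most $\{1+o_P(1)\}/\operatorname{Im}a$.

With probability tending to one, each nonzero $\lambda_i$ with $i>k$ satisfies $|z-\lambda_i|^2\le2\gamma\eta^2$ for some $t$ in the net. Taking imaginary parts,
$$\|x_i\|^2\le\{1+o_P(1)\}\frac{|z-\lambda_i|^2}{\operatorname{Im}z\,\operatorname{Im}a}\le2(1-|\zeta|^{-2})+o_P(1).$$
As $\eta\to0$, $|\zeta|\to1$ uniformly in $t\in[-2,2]$. ∎

For the last result, fix $w_1,w_2,\gamma_1,\gamma_2>0$. For $x>w_1\vee w_2$, put
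$$t_g(x)=\frac{w_g}{x-w_g},\qquad\psi(x)=x\{1+\gamma_1t_1(x)+\gamma_2t_2(x)\}.$$
Let $x_*$ be the unique zero of $\psi'=1-\gamma_1t_1^2-\gamma_2t_2^2$. Then $\psi$ is strictly increasing on $[x_*,\infty)$.

**Proposition 2.** *Let $\hat\Sigma$ be the sample second-moment matrix of $n$ independent $N_p(0,\Sigma)$ vectors. Suppose that, apart from a bounded number of exceptions, the eigenvalues of $\Sigma$ consist of $\gamma_gn+o(n)$ copies of $w_g$, $g=1,2$. Fix $j$ and $x>x_*$.*

*(a) If $\limsup\lambda_j(\Sigma)\le x$, then $\lambda_j(\hat\Sigma)\le\psi(x)+o_P(1)$.*

*(b) If $\liminf\lambda_j(\Sigma)\ge x$, then $\lambda_j(\hat\Sigma)\ge\psi(x)-o_P(1)$.*

**Proof.** By Theorem 4.1 of Bai and Yao (2012), if the exceptions are $l$ copies of a fixed $x'>x_*$, then the $l$ largest eigenvalues of $\hat\Sigma$ converge to $\psi(x')$.

The nonzero eigenvalues of $\hat\Sigma$ are those of $n^{-1}\sum_i\lambda_i(\Sigma)g_ig_i^\top$, with $g_i$ independent standard Gaussian vectors. This matrix is monotone in each weight. For (a), delete the first $j-1$ terms, use interlacing, and raise the largest remaining weight and all remaining exceptional weights to $x+\epsilon$. For (b), lower the first $j$ weights to $x-\epsilon$ and delete the other exceptional terms. Apply the cited theorem and let $\epsilon\to0$. ∎
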